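\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RV}{\mathcal{R}_V(\Lambda)}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title{On how closely dithered mod-$\Lambda$ channels\\
can approach Gaussian capacity:\\
Converses for all lattices and all estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that at any fixed SNR the best $N$-dimensional dithered
mod-$\Lambda$ channel falls short of the AWGN capacity by
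$(\log N)/(2N)+O(1/N)$ nats per dimension, even if nonlinear estimators are
allowed. We also determine exactly which sequences of lattices and
estimators approach capacity in this system.
\end{abstract}

\section{Introduction}

Erez and Zamir \cite{EZ} use an $N$-dimensional shaping lattice $\Lambda$, a
uniform dither and an estimator $f$ to turn the additive white Gaussian noise
(AWGN) channel, of capacity $C$, into an additive channel on $\R^N/\Lambda$,
of capacity $C(\Lambda,f)$. Forney \cite[Theorem 1]{F} bounds the gap
$C-C(\Lambda,f)$ from above by a shaping loss plus an estimation loss. Using
a Gaussian approximation, he then concludes \cite[Theorem 3]{F} that the gap
vanishes exactly when $\Lambda$ is good for shaping and $f$ is an MMSE
estimator.

Later work has treated the error exponents of this channel \cite{LMK,SEW} and
the loss caused by the modulo operation in finite dimension \cite{Z}.
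Ordentlich's bound on lattice second moments \cite{O}, inserted in Forney's
inequality, shows that a gap of $(\log N)/(2N)+O(1/N)$ is achievable. We know
of no earlier converse that gives a rate for all lattices and estimators. The
difficulty is that aliasing lowers the entropy of the effective noise, and a
nonlinear $f$ might lower it further.

This paper gives two such converses, for the dithered channel at any fixed
SNR.

First, we bound the gap from both sides in terms of two quantities. One is
the Wasserstein distance from the dither to a white Gaussian vector. The
other is a rate-distortion measure of the difference between $f$ and the
linear MMSE estimator. The gap vanishes if and only if both do. This corrects
the criterion of \cite{F}: neither of its two conditions is necessary as
stated.

Second, we deduce our main result,
$$
\sup_{\Lambda,f}\,C(\Lambda,f)=C-\frac{\log N}{2N}+O\Big(\frac1N\Big).
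$$
Thus no lattice and no estimator can beat the best known lattices with linear
MMSE scaling by more than a bounded number of nats per $N$ dimensions.

\section{Limits of mod-lattice transmission}

We normalize the input power to $S_x=1$, so that the noise variance is
$S_n=1/\SNR$. Logarithms are natural. The MMSE factor is $\alpha=1/(1+S_n)$,
and $C=\half\log(1+\SNR)=-\half\log(1-\alpha)$. Unless otherwise stated,
$\lesssim$ and $O(\cdot)$ hide constants that depend only on the SNR.

\subsection{Lattices and Gaussian vectors}

Let $\Lambda\subset\R^N$ be a full-rank lattice with Voronoi region $\RV$ of
volume $V(\Lambda)$. Let $Q(x)$ be the lattice point nearest to $x$, and
$x\bmod\Lambda=x-Q(x)$. We identify $\RV$ with the torus $\R^N/\Lambda$, and
write $\equiv$ for congruence mod $\Lambda$.

Throughout, $X$ is uniform over $\RV$, and $\Lambda$ is scaled so that
$\E|X|^2=N$. Its normalized second moment is then
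$G(\Lambda)=V(\Lambda)^{-2/N}$. A sequence of lattices is \emph{good for
shaping} if $2\pi eG(\Lambda)\to1$. Ordentlich \cite{O} proved that there are
lattices in every dimension whose normalized second moment is at most
$1+O(1/N)$ times that of an $N$-ball. By Stirling's formula, these satisfy
\begin{equation}\label{ord}
N\log 2\pi eG(\Lambda)\le\log N+O(1).
\end{equation}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and
$\|A\|^2=\E|A|^2$. Let $g_v$ be the density of $\mathcal N(0,vI_N)$. The
vectors $\Gamma,\Gamma'$ have density $g_1$, and are independent of the other
variables unless we couple them. The quadratic Wasserstein distance between
two laws is the least value of $\|A-A'\|$ over couplings. We write $d_v(A)$
for this distance between the law of $A$ and $g_v$.

We will use four standard facts.
\begin{itemize}
\item[(F1)] Talagrand's inequality \cite{T}: $d_v(A)^2\le2vD(A\,\|\,g_v)$.
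\item[(F2)] $d_{v+t}(A+\sqrt t\,\Gamma)\le d_v(A)$, and
$D(A+\sqrt t\,\Gamma\,\|\,g_{v+t})\le d_v(A)^2/(2t)$. The latter follows from
the joint convexity of divergence.
\item[(F3)] Let $Z=A+\sqrt t\,\Gamma$, either in $\R^N$ with $\|A\|<\infty$
or on the torus, and let $p$ be its density. Then
$\nabla\log p(Z)=-\E[\sqrt t\,\Gamma\mid Z]/t$. Moreover
$\frac{d}{dt}h(Z)=\half J(Z)$, where $J(Z)=\|\nabla\log p(Z)\|^2$
(de Bruijn's identity).
\item[(F4)] Marginals and convolutions of log-concave densities are
log-concave. A log-concave density on $\R$ of variance $\sigma^2$ is at most
$1/\sigma$ \cite[Section 5]{LV}.
\end{itemize}
The use of (F3) to pass from information to estimation follows \cite{GSV}.
Transportation inequalities were used for Gaussian channel converses in
\cite{PW}.

Finally, for $s\ge0$ put
$$
X_s=X+\sqrt s\,\Gamma,\qquad D(s)=D(X_s\,\|\,g_{1+s}),\qquad
\omega(s)=d_{1+s}(X_s)^2 .
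$$
Both $D$ and $\omega$ are nonincreasing.

\subsection{The gap to capacity}

In the dithered system, the transmitter adds a uniform dither to its data
mod $\Lambda$. The channel input is therefore our vector $X$, and is
independent of the data. The receiver applies a Borel function
$f:\R^N\to\R^N$ to $Y=X+\sqrt{S_n}\,\Gamma$, and subtracts the dither
mod $\Lambda$. The resulting additive channel has capacity \cite{EZ,F}
\begin{equation}\label{cap}
C(\Lambda,f)=\frac1N\Big(\log V(\Lambda)-h\big((X-f(Y))\bmod\Lambda\big)\Big).
\end{equation}
All our results concern this quantity. For $f(y)=\alpha y$, the bound of
\cite{EZ} and \cite[Theorem 1]{F} is
\begin{equation}\label{forney}
C-C(\Lambda,f)\le\half\log2\pi eG(\Lambda).
\end{equation}

We measure the lattice and the estimator by
$$
w(\Lambda)=\frac{d_1(X)}{\sqrt N},\qquad
r(\Lambda,f)=\frac1N\inf_B\Big\{I(Y;B)+
\big\|(f(Y)-\alpha Y-B)\bmod\Lambda\big\|^2\Big\},
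$$
where $B$ ranges over random vectors jointly distributed with $Y$. Thus $r$
is small when $f(Y)$ is close mod $\Lambda$ to $\alpha Y$ plus an offset that
carries little information. By (F1), $w(\Lambda)^2\le\log2\pi eG(\Lambda)$.

\begin{theorem}[Two-sided bound on the gap]\label{two}
For every $\SNR>0$ there is a $c>0$ such that for all $N$, $\Lambda$ and $f$,
with $w=w(\Lambda)$ and $r=r(\Lambda,f)$,
$$
c\,(w^2+r)\;\le\;C-C(\Lambda,f)\;\le\;14(1+\SNR)\sqrt{w^2+r}.
$$
\end{theorem}

Both bounds are proved by adding further noise on the torus. Let $W_t$ be a
standard Brownian motion in $\R^N$, independent of $(X,Y)$, and define
$$
T_t=X-\alpha Y+W_t,\qquad Z_t=(X-f(Y)+W_t)\bmod\Lambda,\qquad
v_t=1-\alpha+t .
$$
Then
\begin{equation}\label{cong}
T_t\equiv Z_t+f(Y)-\alpha Y .
\end{equation}
Since $T_0$ is distributed as $(1-\alpha)X_{1/S_n}$, (F2) gives
\begin{equation}\label{Tgauss}
d_{v_t}(T_t)^2\le\omega(1/S_n)\le\omega(0)=Nw^2 .
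\end{equation}
Write $g=g_{1+S_n}$, and set
\begin{equation}\label{L}
L_t=D(S_n)+I(Y;Z_t)=\E\,D(P_{Y|Z_t}\,\|\,g).
\end{equation}
By data processing, $L_t$ is nonincreasing. We have
$NC=D(S_n)+\log V(\Lambda)-h(X|Y)$. Also $h(X|Y)=h(Z_0|Y)$, because given $Y$
the two variables differ by a translation of the torus. Comparing with
(\ref{cap}), we find that
\begin{equation}\label{gap}
L_0=N\big(C-C(\Lambda,f)\big).
\end{equation}

We begin with the upper bound. It needs an entropy estimate that does not
involve $G(\Lambda)$.

\begin{lemma}[Entropy on the torus]\label{torus}
Let $A$ be a random vector, $0<v_0<1$, and
$u(v)=\|(A+\sqrt{v-v_0}\,\Gamma)\bmod\Lambda\|^2$. If
$|u(v)/N-v|\le\varepsilon$ for $v_0\le v\le1$, then
$$
\frac1N\big(\log V(\Lambda)-h(A\bmod\Lambda)\big)\ge
\half\log\frac1{v_0}-\frac{2\varepsilon}{v_0}.
$$
\end{lemma}
\emph{Proof}. For $v>v_0$, let $p$ and $J$ be the density and the Fisher
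information of $A+\sqrt{v-v_0}\,\Gamma$ on the torus. The function
$q(x)=|x\bmod\Lambda|^2$ is Lipschitz, with $|\nabla q|^2=4q$ almost
everywhere. Hence $u'=\half\int q\,\Delta p=-\half\int\ip{\nabla q}{\nabla p}$,
and by Cauchy--Schwarz $J\ge u'^2/u\ge2u'/v-u/v^2$. Entropy on the torus
increases with $v$ and is at most $\log V(\Lambda)$. So (F3) and an
integration by parts give
$$
\log V(\Lambda)-h(A\bmod\Lambda)\ge\half\int_{v_0}^1J\,dv\ge
u(1)-\frac{u(v_0)}{v_0}+\half\int_{v_0}^1\frac{u(v)}{v^2}\,dv .
$$
Now insert the bounds on $u$. \qed

Take any offset $B$ for which the expression in braces in the definition of
$r$ is finite, say equal to $N\rho$. We may take $B$ to be conditionally
independent of $X$ given $Y$. Put $A=T_0-\big((f(Y)-\alpha Y-B)\bmod\Lambda\big)$.
Then $A\equiv Z_0+B$, so
$$
h(Z_0)=h(Z_0|B)+I(Z_0;B)\le h(A\bmod\Lambda)+N\rho .
$$
Let $\delta=\sqrt\rho+2w$ and $v_0=1-\alpha\le v\le1$. By (\ref{Tgauss}), the
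Wasserstein distance from $A+\sqrt{v-v_0}\,\Gamma$ to $\sqrt vX$ is at most
$\delta\sqrt N$. The function $|x\bmod\Lambda|$ is 1-Lipschitz, and equals
$|x|$ at $x=\sqrt vX$. Therefore $|\sqrt{u(v)/N}-\sqrt v|\le\delta$.

If $\delta\le1$, then Lemma \ref{torus} applies with $\varepsilon=3\delta$,
and
$$
C-C(\Lambda,f)\le\rho+6(1+\SNR)\delta\le(1+\SNR)(7\sqrt\rho+12w).
$$
If $\delta>1$, the last expression exceeds $C$, so it still bounds the gap.
Since $7^2+12^2<14^2$, taking the infimum over $B$ proves the upper bound of
Theorem \ref{two}.

\subsection{Why the receiver must estimate}

The idea of the lower bound is that if $Z_t$ says little about $Y$, then the
unaliased MMSE error $T_t$ can be nearly recovered from $Z_t$ alone. We need
two lemmas. The first compares different noise levels. For $s>0$, define
$$
\phi(s)=(1+s)^2\Big(J(X_s)-\frac N{1+s}\Big).
$$

\begin{lemma}[Changing the noise level]\label{heat}
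The function $\phi$ is positive, nonincreasing and log-convex. Moreover:
\begin{itemize}
\item[(a)] $\omega(s)\le\phi(s)$ and
$\|\E[X|X_s]-X_s/(1+s)\|^2\le\phi(s)$;
\item[(b)] $\phi(s')\lesssim D(s)$ for $0<s<s'$;
\item[(c)] $\phi(s')+\|\Cov(X|X_{s'})-\frac{s'}{1+s'}I\|^2\lesssim\omega(s)$
for $0\le s<s'$.
\end{itemize}
The implied constants depend only on $s$ and $s'$.
\end{lemma}

The proof is the log-convexity method of Agmon and Nirenberg \cite{AN},
applied to standard heat-flow identities. Toscani \cite{To} proved a related
concavity property of Fisher information for log-concave densities. For
general densities, Fisher information need not be log-convex \cite{ZFGW}.

\medskip\noindent
\emph{Proof}. Let $e^{-\psi}$ be the density of $X_s$, and put
$$
v=1+s,\qquad H=\nabla^2\psi,\qquad \xi(x)=\nabla\psi(x)-x/v,\qquad
M=\nabla\xi=H-I/v .
$$
Expectations are taken at $x=X_s$. By (F4), $H\succeq0$. Since $X$ is
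bounded, the density has Gaussian tails, and each spatial derivative of
$\psi$ of order at least two is bounded, locally uniformly in $s$. This
justifies the differentiations and integrations by parts below.

Integration by parts gives $\phi=v^2\E|\xi|^2=v^2\E\tr M$. This is positive
because $X$ is not Gaussian. Let
$\mathcal D=\partial_s-\half\Delta+\nabla\psi\cdot\nabla$. The heat equation
gives $\frac d{ds}\E F=\E\,\mathcal DF$ and $\mathcal DH=-H^2$. Hence
$$
\mathcal DM=-M(H+I/v),\qquad
\mathcal D|M|^2=-2\tr\big(M^2(H+I/v)\big)-|\nabla M|^2,
$$
and therefore
$$
\phi'=-v^2\,\E|M|^2,\qquad
\phi''=v^2\,\E\big[|\nabla M|^2+2\tr(M^2H)\big].
$$
Let $\mathcal L=\Delta-\nabla\psi\cdot\nabla$ act on each component of $\xi$.
Integration by parts and Bochner's identity give
$$
\E|M|^2=-\E\ip{\xi}{\mathcal L\xi},\qquad
\E|\mathcal L\xi|^2=\E\big[|\nabla M|^2+\tr(M^2H)\big]\le\phi''/v^2 .
$$
By Cauchy--Schwarz, $\phi'^2\le\phi\phi''$, which is log-convexity.

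By (F3) and $D(\infty)=0$, we have
$D(s)=\half\int_s^\infty\phi(t)(1+t)^{-2}dt$. As $\phi$ is nonincreasing,
this gives (b), and also $2(1+s)D(s)\le\phi(s)$. Part (a) now follows from
(F1) and the identity $\E[X|X_s]-X_s/v=-s\,\xi(X_s)$.

For (c), fix $s<s_1<s_2<s'$. By (b) and (F2),
$\phi(s')\le\phi(s_2)\lesssim D(s_1)\lesssim\omega(s)$. By convexity,
$-\phi'(s')\le\phi(s_2)/(s'-s_2)$. Finally, at every noise level,
$\Cov(X|X_s)=sI-s^2H=(s/v)I-s^2M$. \qed

The second lemma controls aliasing. Define
$$
\Phi(x)=\max_{\lambda\in\Lambda}\big(\ip x\lambda-\half|\lambda|^2\big)
=\half\big(|x|^2-|x\bmod\Lambda|^2\big).
$$
This function is convex, vanishes on $\RV$, and satisfies
$0\le\Phi(x)\le\half|x|^2$. In particular, $\Phi(ax)\le\Phi(x)$ for
$0\le a\le1$. Since $\ip x{Q(x)}\ge\half|Q(x)|^2$, we also have
\begin{equation}\label{Q}
\Phi(x/b)\ge\half(1/b-1)\,|Q(x)|^2\qquad(0<b<1).
\end{equation}

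\begin{lemma}[Aliasing]\label{alias}
Let $0<b<1$, $0<s\le(1-b)^2/16$ and $0<v\le b^2$. Then every random vector
$A$ satisfies $\E\Phi(A)\lesssim\omega(s)+d_v(A)^2$, with a constant
depending only on $b$.
\end{lemma}
\emph{Proof}. Put $b_1=(1+b)/2$ and $b_2=(1-b)/4$, so that $b_1+2b_2=1$. Let
$a=b_1/\sqrt{1+s}$ and $m=\E\Phi(b_1\Gamma)<\infty$. Choose a coupling with
$\sqrt{1+s}\,\Gamma=X+\sqrt s\,\Gamma'+\eta$ and $\|\eta\|^2=\omega(s)$. Then
$$
b_1\Gamma=b_1\cdot\frac X{\sqrt{1+s}}
+b_2\cdot\frac{a\sqrt s}{b_2}\,\Gamma'+b_2\cdot\frac{a\eta}{b_2}.
$$
Here $\Phi(X/\sqrt{1+s})=0$ and $a\sqrt s/b_2\le b_1$. Convexity gives
$m\le b_2m+\omega(s)/(2b_2)$, so $m\lesssim\omega(s)$. Now couple
$A=\sqrt v\,\Gamma+\eta'$ with $\|\eta'\|=d_v(A)$. Convexity, with weights
$b/b_1$ and $1-b/b_1$, gives $\E\Phi(A)\le m+d_v(A)^2/(2-2b/b_1)$. \qed

We can now carry out the recovery. Write $F_t=\E[T_t|Z_t]$.

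\begin{lemma}[Recovering the MMSE error]\label{rec}
There are $\tau,\beta>0$, depending only on the SNR, such that
$$
\|T_0-F_0\|^2+\|T_\tau-F_\tau\|^2+\E\Phi(\beta Y)\lesssim L_\tau,
\qquad\omega(0)\lesssim L_0 .
$$
\end{lemma}
\emph{Proof}. Put $b=(1-\alpha/2)^{1/4}$, $\beta=b\sqrt\alpha$,
$s(t)=(1/S_n+1/t)^{-1}$, and
$$
3\tau=\min\{(1-b)^2/16,\ 1/S_n,\ s(\alpha/4)\},\qquad\phi_*=\phi(3\tau).
$$
Note that $3\tau<\min\{S_n,\alpha/4\}$, and that $\omega(s)\le\phi_*$ for
$s\ge3\tau$. We first prove the bounds with an extra term $\phi_*$, and then
show that $\phi_*\lesssim L_\tau$.

1. \emph{Aliasing is small.} For $t\le\alpha/2$ we have $v_t\le b^4$. Apply
Lemma \ref{alias} with $s=3\tau$, once to $T_t/b$ with $v=v_t/b^2$, and once
to $\beta Y$ with $v=b^2$. By (\ref{Tgauss}) and (\ref{Q}),
\begin{equation}\label{step1}
\|Q(T_t)\|^2\lesssim\phi_*,\qquad\E\Phi(\beta Y)\lesssim\phi_* .
\end{equation}

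2. \emph{Given $Y$, the estimate of $W_t$ is nearly linear.} Let
$\alpha/4\le t\le\alpha/2$. Observing $(T_t,Y)$ is the same as observing
$(X+W_t,Y)$. A sufficient statistic for $X$ is
\begin{equation}\label{suff}
U_t=s(t)\big((X+W_t)/t+Y/S_n\big),
\end{equation}
which is $X$ plus independent Gaussian noise of variance $s(t)\ge3\tau$.
Direct substitution shows that $X+W_t-U_t/(1+s(t))=(t/v_t)T_t$. So by Lemma
\ref{heat}(a),
$$
\|\E[W_t|T_t,Y]-(t/v_t)T_t\|^2\le\phi_* .
$$
By (\ref{cong}), $(Z_t,Y)$ is a function of $(T_t,Y)$, and $T_t-Q(T_t)$ is a
function of $(Z_t,Y)$. Conditional expectation is a contraction, so
$$
\big\|\E[W_t|Z_t,Y]-\tfrac t{v_t}(T_t-Q(T_t))\big\|\le
\big\|\E[W_t|T_t,Y]-\tfrac t{v_t}(T_t-Q(T_t))\big\| .
$$
With (\ref{step1}), this yields
$\|\E[W_t|Z_t,Y]-(t/v_t)T_t\|^2\lesssim\phi_*$.

3. \emph{The conditioning on $Y$ can be dropped.} Apply (F3) on the torus,
with and without conditioning on $Y$. By orthogonality,
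$$
L_{\alpha/4}-L_{\alpha/2}=\int_{\alpha/4}^{\alpha/2}
\big\|\E[W_t|Z_t,Y]-\E[W_t|Z_t]\big\|^2\,\frac{dt}{2t^2}.
$$
The left side is at most $L_\tau$. Hence there is a
$t\in[\alpha/4,\alpha/2]$ with
$$
\|T_t-(v_t/t)\E[W_t|Z_t]\|^2\lesssim L_\tau+\phi_* .
$$
Let $u\in\{0,\tau\}$. Subtracting $W_t-W_u$ gives an estimate of $T_u$ from
$(Z_u,W_t-W_u)$ with the same error. This increment is independent of
$(T_u,Z_u)$, so
\begin{equation}\label{step3}
\|T_u-F_u\|^2\lesssim L_\tau+\phi_* .
\end{equation}

4. \emph{The input is nearly Gaussian.} Apply (F1) conditionally on $Z_u$. By
(\ref{L}), there is a $Y^\circ$ with density $g$, independent of $Z_u$, such
that $\|Y-Y^\circ\|^2\le2(1+S_n)L_u$. Now $X+W_u=T_u+\alpha Y$, while
$\alpha Y^\circ$ has density $g_\alpha$ and is independent of $F_u$. As
$v_u+\alpha=1+u$, (F2) gives
\begin{align*}
\sqrt{\omega(u)}&\le\|T_u-F_u\|+\alpha\|Y-Y^\circ\|+d_{v_u}(F_u)\\
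&\le2\|T_u-F_u\|+\alpha\|Y-Y^\circ\|+d_{v_u}(T_u).
\end{align*}
By (\ref{Tgauss}) and (\ref{step3}), we obtain
\begin{equation}\label{step4}
\omega(u)\lesssim L_u+\phi_*\qquad(u=0,\tau).
\end{equation}

5. \emph{Removing $\phi_*$.} Write $3\tau=(1-\theta)2\tau+\theta\,2S_n$,
where $0<\theta<1$. By Lemma \ref{heat} and (\ref{step4}),
$$
\phi_*\le\phi(2\tau)^{1-\theta}\phi(2S_n)^\theta
\lesssim\omega(\tau)^{1-\theta}D(S_n)^\theta
\lesssim(L_\tau+\phi_*)^{1-\theta}L_\tau^\theta .
$$
Since $\phi_*$ is finite, this forces $\phi_*\lesssim L_\tau$. The lemma now
follows from (\ref{step1}), (\ref{step3}) and (\ref{step4}). \qed

Lemma \ref{rec} says that $Nw^2\lesssim L_0$. Next take $B=F_0-Z_0$, a
function of $Z_0$. Then $I(Y;B)\le L_0$, and
$f(Y)-\alpha Y-B\equiv T_0-F_0$ by (\ref{cong}). Hence $Nr\lesssim L_0$. In
view of (\ref{gap}), Theorem \ref{two} is proved. \qed

\textbf{Remark 1} (an energy test for the lattice). Let
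$\kappa=\kappa(\Lambda)=1-\|\Gamma\bmod\Lambda\|^2/N\in(0,1)$. This is the
fraction of the energy of a white Gaussian vector of power $S_x$ that is
removed by reduction mod $\Lambda$. Then
$$
\kappa/2\le w\le6\kappa^{1/4}.
$$
Indeed, $\sqrt{1-\kappa}\ge1-w$, because $|x\bmod\Lambda|$ is 1-Lipschitz.
Conversely, let $s=\sqrt\kappa$. Since
$2\E\Phi(\sqrt v\,\Gamma)\le N\kappa$ for $v\le1$, Lemma \ref{torus} applies
to $A=\sqrt s\,\Gamma'$ with $v_0=s$ and $\varepsilon=\kappa$. Use (\ref{L})
and (\ref{gap}) for the channel with noise variance $s$ and $f(y)=y$. They
give $D(s)/N\le\half\log(1+s)+2\kappa/s\le5s/2$. By (F1),
$w\le2\sqrt s+\sqrt{\omega(s)/N}\le(2+\sqrt{10})\sqrt s$. \qed

Combining Theorem \ref{two} with Remark 1, we have:

\begin{theorem}[Exact conditions to approach $C$]\label{iff}
Fix $\SNR>0$. Along any sequence of lattices and Borel estimators,
$C(\Lambda,f)\to C$ if and only if $w(\Lambda)\to0$ and $r(\Lambda,f)\to0$.
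The condition $w(\Lambda)\to0$ is equivalent to $\kappa(\Lambda)\to0$.
\end{theorem}

\textbf{Remark 2} (the lattice need not be good for shaping). Let
$\Lambda=\Lambda'\oplus e^{-N^2}\mathbb Z$, where $\Lambda'\subset\R^{N-1}$
is good for shaping and is scaled so that $\E|X|^2=N$. The last coordinate
contributes $O(1/N)$ to $w^2$. So $w\to0$, and $f(y)=\alpha y$ approaches
capacity. Yet $G(\Lambda)\to\infty$. The step of \cite{F} that fails here is
the assertion that a capacity-approaching input must have nearly maximal
differential entropy. \qed

\textbf{Remark 3} (the estimator need not be MMSE). Choose $x_0\in\RV$ with
$|x_0|^2\ge N$, and let $f(y)=\alpha y+x_0\mathbf 1\{y_1>0\}$. Then
$r\le(\log2)/N$, so $f$ approaches capacity whenever $w\to0$. Yet for every
constant vector $x_1$, we have $\|(f(Y)-\alpha Y-x_1)\bmod\Lambda\|^2\ge N/4$.
Theorem \ref{iff} shows that such low-rate offsets are the only freedom, up
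to vanishing mean-squared error per dimension. In this sense Forney's
principle is correct. \qed

\subsection{The best system in $N$ dimensions}

\begin{theorem}[Optimal gap to capacity]\label{main}
For every $\SNR>0$ there is a constant $K$ such that for every $N$, every
lattice $\Lambda\subset\R^N$ with $\E|X|^2=N$, and every Borel estimator $f$,
$$
C(\Lambda,f)\le C-\frac{\log N}{2N}+\frac KN .
$$
For every $N$, some such lattice with $f(y)=\alpha y$ satisfies
$C(\Lambda,f)\ge C-(\log N)/(2N)-K/N$.
\end{theorem}

The second assertion follows from the known bounds (\ref{ord}) and
(\ref{forney}). For the first, we will show that $Z_0$ carries about
$\half\log N$ nats of information about $Y$ that are missing from $Z_\tau$,
unless $L_\tau$ is itself large. The reason is that a certain log-likelihood
ratio is spread over a range of order $\sqrt N$. A similar mechanism gives
the logarithmic term in finite-blocklength coding \cite{PPV}. Lemma \ref{rec}
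will ensure that neither aliasing nor the choice of $f$ can remove this
spread.

\medskip\noindent
\emph{Proof}. By (\ref{gap}), we must show that $L_0\ge\half\log N-O(1)$. We
may assume that $L_0\le\half\log N$, and, since $L_0\ge0$, that $N$ is large.
Take $\tau,\beta$ from Lemma \ref{rec}, and write $W,T,Z,F$ for
$W_\tau,T_\tau,Z_\tau,F_\tau$.

The conditional density of $Y$ given $Z_0$, or given $(Z_0,W)$, is
\begin{equation}\label{post}
p_0(y|Z_0)\;\propto\;
\exp\Big(-\frac{|y-((Z_0+f(y))\bmod\Lambda)|^2}{2S_n}\Big),
\end{equation}
with a normalizing factor that depends only on $Z_0$. Let $p_\tau(y|Z)>0$ be
the conditional density of $Y$ given $Z$, and put
$$
\imath=\log\frac{p_0(Y|Z_0)}{p_\tau(Y|Z)} .
$$
Then $\E\,\imath=L_0-L_\tau$ and $\E\,e^{-\imath}=1$. All of
$X,T,Z,F,\imath$ are functions of the triple $(Z_0,W,Y)$.

1. \emph{A typical set.} Given $(Y,T)$, the law of $X$ is a Gaussian
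restricted to $\RV$, and so is log-concave. Let $\Sigma$ be its covariance,
and let $a=s(\tau)/(1+s(\tau))$. By the sufficiency of $U_\tau$ in
(\ref{suff}), Lemma \ref{heat}(c) and Lemma \ref{rec},
$$
\|\Sigma-aI\|^2\lesssim\omega(0)\lesssim\log N .
$$
For $1\le R\le N^{1/4}$, let $\GG_R$ be the set of triples for which
$$
|T-F|\le R,\quad\Phi(\beta Y)\le R^2,\quad
p_\tau(Y|Z)\le e^{R^2}g(Y),\quad|\Sigma-aI|^2\le a^2N/8 .
$$
The variable $\log(p_\tau(Y|Z)/g(Y))$ has mean $L_\tau$, and is below $-x$
with probability at most $e^{-x}$. Its positive part therefore has mean at
most $1+L_\tau$. Apply Markov's inequality to each of the four conditions,
using Lemma \ref{rec} and $(\log N)/N\le R^{-2}$. This gives
\begin{equation}\label{typ}
\Pr(\GG_R^c)\lesssim(1+L_\tau)/R^2 .
\end{equation}

2. \emph{A second output.} For real $\ell$, let
$\BB=\GG_R\cap\{\ell-1\le\imath<\ell\}$. We claim that
\begin{equation}\label{claim}
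\Pr(\BB)^2\lesssim e^\ell R^2/\sqrt N .
\end{equation}
For $y'\in\R^N$, let $\BB_{y'}$ be the event that $(Z_0,W,y')\in\BB$. On this
event, $p_0(y'|Z_0)\le e^\ell p_\tau(y'|Z)$. Since $Z$ is a function of
$(Y,T)$, Jensen's inequality and Fubini's theorem give
\begin{align}
\Pr(\BB)^2&\le\E\big[\Pr(\BB|Z_0,W)^2\big]
=\E\Big[\mathbf 1_{\BB}\int\mathbf 1_{\BB_{y'}}\,p_0(y'|Z_0)\,dy'\Big]
\nonumber\\
&\le e^\ell\,\E\int\Pr(\BB\cap\BB_{y'}\mid Y,T)\,p_\tau(y'|Z)\,dy' .
\label{pair}
\end{align}

Fix $(Y,T)$, and hence $Z$, $F$ and $\Sigma$. The integrand vanishes unless
$|\Sigma-aI|^2\le a^2N/8$ and $p_\tau(y'|Z)\le e^{R^2}g(y')$, so assume both.
Then at most $N/2$ eigenvalues of $\Sigma$ are below $a/2$. Thus
$\Sigma\succeq(a/2)\Pi$ for an orthogonal projection $\Pi$ of rank
$k\ge N/2$.

Let $c_0=(2e^5)^{-1/2}$. A $k$-ball of radius $c_0\sqrt N$ has volume at most
$(2\pi ec_0^2N/k)^{k/2}$, and the $k$-dimensional marginals of $g$ are at
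most $(2\pi)^{-k/2}$. So the set of $y'$ with $|\Pi(y'-Y)|\le c_0\sqrt N$ has
$g$-probability at most $e^{-N}$. It contributes at most
$e^{R^2-N}\lesssim N^{-1/2}$ to the integral in (\ref{pair}).

3. \emph{Confinement to a slab.} Now fix also a $y'$ with
$|\Pi(y'-Y)|>c_0\sqrt N$. Only $X$ remains random. Let $X',T',\imath'$ be the
values of $X,T,\imath$ at the triple $(Z_0,W,y')$; the values of $Z$ and $F$
are the same at both triples. By (\ref{cong}), $T'$ lies in the fixed coset
$Z+f(y')-\alpha y'+\Lambda$. Let $t_0$ be a point of this coset nearest to
$F$, and define the fixed vector
$$
\zeta=t_0-T-(1-\alpha)(y'-Y).
$$
We may assume that $|T-F|\le R$ and $|t_0-F|\le R$, since otherwise
$\BB\cap\BB_{y'}$ cannot occur. As $N$ is large and $R\le N^{1/4}$,
\begin{equation}\label{zeta}
|\Pi\zeta|\ge(1-\alpha)c_0\sqrt N-2R\gtrsim\sqrt N .
\end{equation}

Suppose that $\BB\cap\BB_{y'}$ occurs. The lattice vector $\lambda=T'-t_0$
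may depend on $X$, but $|\lambda|\le2R$. Since $\Phi(X')=0$ and
$\Phi(\beta y')\le R^2$, the definition of $\Phi$, applied to $\pm\lambda$,
gives
$$
|\ip{X'}\lambda|\le2R^2,\qquad\beta\,|\ip{y'}\lambda|\le3R^2 .
$$
From $T'-T=X'-X-\alpha(y'-Y)$ we get $X'-y'=X-Y+\zeta+\lambda$. Therefore
\begin{align*}
|X'-y'|^2-|X-Y|^2
&=2\ip{X-Y}\zeta+|\zeta|^2+2\ip{X'-y'}\lambda-|\lambda|^2\\
&=2\ip{X-Y}\zeta+|\zeta|^2+O(R^2).
\end{align*}
On the other hand, $|\imath-\imath'|<1$, and by (\ref{post}),
$$
\imath-\imath'=\frac{|X'-y'|^2-|X-Y|^2}{2S_n}
+\log\frac{p_\tau(y'|Z)}{p_\tau(Y|Z)} .
$$
Hence $\ip X\zeta$ lies in an interval of length $O(R^2)$ that is determined
by $(Y,T,y')$.

Given $(Y,T)$, the variable $\ip X\zeta$ is log-concave. By (\ref{zeta}), its
variance is at least $(a/2)|\Pi\zeta|^2\gtrsim N$. So (F4) gives
$\Pr(\BB\cap\BB_{y'}\mid Y,T)\lesssim R^2/\sqrt N$. Substituting in
(\ref{pair}) proves (\ref{claim}).

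4. \emph{Summing over levels.} Take square roots in (\ref{claim}) and sum
over $\ell,\ell-1,\ldots$, to obtain
$$
\Pr(\GG_R\cap\{\imath<\ell\})\lesssim e^{\ell/2}RN^{-1/4}.
$$
Choose $\ell=\half\log N-6\log R$ and add (\ref{typ}). For some $K_1\ge1$
depending only on the SNR,
$$
\Pr\big(\imath<\half\log N-6\log R\big)\le K_1(1+L_\tau)/R^2 .
$$
This also holds for $R>N^{1/4}$, where
$\Pr(\imath<\ell)\le e^\ell\le R^{-4}$. Putting $x=6\log R$ and integrating,
$$
\half\log N-\E\,\imath\le
\int_0^\infty\min\{1,K_1(1+L_\tau)e^{-x/3}\}\,dx
=3\log\big(K_1(1+L_\tau)\big)+3 .
$$
Since $L_0=L_\tau+\E\,\imath$, we conclude that
$$
L_0\ge\half\log N+\big(L_\tau-3\log(1+L_\tau)\big)-3\log K_1-3 .
$$
The term in parentheses is at least $2-3\log3$, and the theorem follows. \qed

\textbf{Remark 4} (scope). The capacity (\ref{cap}) allows coding over
arbitrarily many uses of the mod-$\Lambda$ channel. The loss in Theorem
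\ref{main} is thus due to the shaping dimension, not to the block length. Our
converses do not address an undithered system whose input distribution on
$\RV$ may be chosen freely. We have not determined the coefficient of $1/N$,
and we make no claim that $c$ and $K$ are uniform in the SNR. \qed

\end{document}
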